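\documentclass[a4paper,10pt]{article}
\title{On the local flatness of regular two-dimensional control systems: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bs}{\boldsymbol}
\newcommand{\hh}{\boldsymbol{\vec{h}}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\ff}{\boldsymbol{f}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\parfrac}[2]{\frac{\partial{#1}}{\partial{#2}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\numberwithin{equation}{section}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a theorem of U. Serres on smooth two-dimensional control systems with scalar input whose
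velocity curves have nonzero curvature and no tangent through the origin. Such a system is locally feedback
equivalent to a system $\dot q=\ff(u)$ if and only if its control curvature and two derivatives of its
centro-affine curvature vanish. The equivalence is local in the state and covers any compact connected set of
controls, for instance a whole circle. The proof uses a single chart, in which the fibers of the state-control
space are the solutions of a linear differential equation. The same chart gives Serres' normal form for systems
such that $\ff$ and $\partial\ff/\partial u$ commute, provided $u$ is a natural parameter.
\end{abstract}

\section{Introduction}
A Riemannian surface is locally Euclidean exactly when its Gaussian curvature is zero. In the language of control
theory, this is the condition under which the unit speed system
$\dot q=\cos u\,\bs{e}_1(q)+\sin u\,\bs{e}_2(q)$ can be locally rewritten with a right-hand side independent of
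$q$. Serres \cite{S05} found the corresponding condition for smooth systems
\begin{equation}\label{cs}
\dot q=\ff(q,u),\quad q\in M,\quad u\in U,
\end{equation}
where $M$ is a connected surface, $U$ is an open interval or a circle, and
\begin{equation}\label{reg}
\ff\wedge\ff_u\neq0,\qquad \ff_u\wedge\ff_{uu}\neq0.
\end{equation}
Here the subscripts are partial derivatives. These assumptions hold throughout the paper.

The allowed changes of variables are the {\it feedback transformations}. They are the diffeomorphisms
$(q,u)\mapsto(\phi(q),\psi(q,u))$, defined on open subsets of $M\times U$, in which $\phi$ is a change of state
coordinates. The new system is given by $\bs{\tilde f}(\phi(q),\psi(q,u))=\phi_*\ff(q,u)$.

The time-optimal problem for (\ref{cs}) equips $M\times U$ with a Hamiltonian field $\hh$, a vertical field $\vv$
and two functions: the centro-affine curvature $b$ and the control curvature $\kappa$ of Agrachev and Gamkrelidze
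\cite{AG,AS}. Serres' criterion \cite[Theorem 4.3]{S05} says that (\ref{cs}) can be locally brought to the form
$\dot q=\ff(u)$ if and only if
\begin{equation}\label{crit}
\kappa=0,\qquad L_{\hh}b=0,\qquad L_{[\vv,\hh]}b=0.
\end{equation}

The proof is outlined in \cite{S05} and written out in \cite{S09}. It works in coordinates where $\vv$ is
straight. It derives from the structure equations a second order equation for the vertical component of $\hh$,
and removes this component by a normalization and a uniqueness argument. It then rectifies $(\ff,\ff_u)$ for each
$u$, finds the generator of the rectifying maps by Moser's homotopy method, and integrates it.
Schmoderer and Respondek \cite{SR} gave another proof, for control-affine systems in dimension three, which they
present as completing that of Serres. We know their paper only through its abstract, so our detailed comparison is
with \cite{S09}. When the velocity curves are ovals around the origin, the criterion amounts to the classical
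fact that a Berwald surface of zero flag curvature is locally Minkowskian, usually proved through the theory of
Finsler connections (see \cite{BCS}).

We straighten $\hh$ and $[\vv,\hh]$ instead of $\vv$. The bracket relations then give the partial derivatives of
$\vv$, so $\vv$ can be written down at once. Under (\ref{crit}) it defines a linear differential equation, and this
proves the theorem. The second order equation, the normalization, the rectification for each $u$ and the homotopy
method are no longer needed: the generator that Moser's method produces is just a part of $\vv$.

Several ingredients are borrowed. The use of the commuting flows of $\hh$ and $[\vv,\hh]$, the shape of the field
(\ref{X}), and the remark that an affine generator gives a flat system are due to Serres \cite{S05,S09}.
Coordinates built from a canonical frame appear in \cite{AZ,Smicro}, and explicit zero curvature frames, in the
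presence of a Killing field, in \cite[\S5]{BHM}. In Finsler geometry, relations (\ref{frame}) and the identity
$\gamma=-L_{\hh}b$ below are Cartan's structure equations and one of his Bianchi identities (see
\cite[\S1]{Bryant}). We prove what we use of all this, assuming only basic facts on flows and differential forms.

\section{Curvature}
This section recalls the invariants. Put $\HH=M\times U$, with projection $\pi:\HH\to M$ and fibers $\HH_q$. Fields
and forms on $M$ that depend on $u$ are regarded as fields and forms on $\HH$. Define such a one-form $s$ by
\begin{equation*}
s(\ff)=1,\qquad s(\ff_u)=0.
\end{equation*}
Differentiating in $u$ gives $s_u(\ff)=0$ and
\begin{equation*}
A:=s_u(\ff_u)=-s(\ff_{uu})=-s_{uu}(\ff),
\end{equation*}
and $A\ne0$ by (\ref{reg}). Hence the vectors killed by both $s$ and $s_u$ are exactly the vertical ones, and
$s\wedge ds=s\wedge du\wedge s_u\neq0$. So there is a unique field $\hh$ on $\HH$ with
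\begin{equation}\label{h}
s(\hh)=1,\qquad ds(\hh,\cdot)=0.
\end{equation}
Let $\eps=\pm1$ be the sign of $A$, put $\vv=|A|^{-1/2}\partial_u$, and denote the Lie derivative $L_{\vv}$ by a
prime. Thus $\hh'=[\vv,\hh]$ and $s'=|A|^{-1/2}s_u$. Since $s_{uu}+As$ kills $\ff$, it is a multiple of $s_u$, and
therefore
\begin{equation}\label{b}
s''=-\eps s+b\,s'
\end{equation}
for a smooth function $b$. Up to sign, $\vv$ is the only vertical field for which such a relation holds. The
control parameter $u$ is called {\it natural} if $|A|=1$, that is, if $\partial_u$ is this field.

These are the objects of \cite{S05,S09}. For ovals around the origin we have $\eps=1$, and
$(q,u)\mapsto s(q,u)$ identifies $\HH$ with the level $h=1$ of the time-optimal Hamiltonian
$h(\lambda)=\max_u\langle\lambda,\ff(q,u)\rangle$. Then $s$ becomes the Liouville form and, $h$ being homogeneous
of degree one, (\ref{h}) defines its Hamiltonian field. The sign $\eps=-1$ is the concave case of \cite{S09}.

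\begin{lemma}\label{lemframe}
We have $\pi_*\hh=\ff$, the fields $\hh$, $\hh'$, $\vv$ form a frame, and there are smooth functions $\gamma$ and
$\kappa$ on $\HH$ such that
\begin{equation}\label{frame}
\hh''=-\eps\hh-b\hh'+\gamma\vv,\qquad [\hh,\hh']=\kappa\vv.
\end{equation}
\end{lemma}
\begin{proof}
Since $s'=ds(\vv,\cdot)$, equations (\ref{h}) give the first column of the table
\begin{equation*}
\begin{array}{lll}
s(\hh)=1,\quad & s(\hh')=0,\quad & s(\hh'')=-\eps,\\[2pt]
s'(\hh)=0,\quad & s'(\hh')=\eps,\quad & s'(\hh'')=-\eps b.
\end{array}
\end{equation*}
Each further column is obtained by differentiating the previous one along $\vv$ and using (\ref{b}). The table
shows that $\hh,\hh',\vv$ are independent, and that $\hh-\ff$ and $\hh''+\eps\hh+b\hh'$ are vertical.

Next, $L_{\hh}s=0$ by (\ref{h}), so the first row gives $s([\hh,\hh'])=s([\hh,\hh''])=0$. As
$[\hh,\hh']'=[\hh,\hh'']$, differentiating the first of these equalities gives $s'([\hh,\hh'])=0$. Thus
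$[\hh,\hh']$ is vertical.
\end{proof}

The function $\kappa$ is the {\it curvature} of the system. Feedback transformations preserve $s$. They therefore
preserve $\hh$ and $\kappa$, and the pair $(\vv,b)$ up to a common sign. In particular each of the conditions
(\ref{crit}) is invariant.

\begin{example}\label{easy}
Suppose that $[\ff,\ff_u]=0$. For fixed $u$ the form $s$ is constant on a commuting frame of $M$, so it is closed.
Hence $ds=du\wedge s_u$ on $\HH$, and (\ref{h}) gives $\hh=\ff$. This applies to any system $\dot q=\ff(u)$. For
such a system $A$ and $b$ depend on $u$ only, and $\hh'=|A|^{-1/2}\ff_u(u)$, so (\ref{crit}) holds.
\end{example}

\section{Equation of the fibers}\label{sec3}
In this section we assume $\kappa=0$, that is, $[\hh,\hh']=0$. Fix $q_0\in M$, a compact connected set
$K\subset U$, and $\lambda_0\in\{q_0\}\times K$. Writing flows as exponentials, put
\begin{equation*}
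\Psi(x_1,x_2,\theta)=e^{x_1\hh}\circ e^{x_2\hh'}\circ e^{\theta\vv}(\lambda_0).
\end{equation*}
If $U$ is a circle, $\theta$ is taken modulo the least period $T$ of the trajectory $e^{\theta\vv}(\lambda_0)$.

Along $x=0$ the map $\Psi$ parametrizes $\HH_{q_0}$ bijectively, and its partial derivatives are the frame
$\hh,\hh',\vv$. By the inverse function theorem and the compactness of $K$, it is a diffeomorphism from a product
$Q\times I$ onto a neighborhood of $\{q_0\}\times K$. Here $Q$ is an open square centered at $0$, and $I$ is an
open interval containing $0$, or $\R/T\Z$ when $K$ is the whole circle. We use $(x,\theta)$ as coordinates and
write $\partial_i=\partial/\partial x_i$. The flow of $\hh$ preserves $\hh'$, so
\begin{equation}\label{chart}
\hh=\partial_1,\qquad \hh'=\partial_2,\qquad \vv|_{x=0}=\partial_\theta.
\end{equation}

\begin{lemma}\label{lemv}
If $\kappa=0$, then $\gamma=-L_{\hh}b$. If moreover $L_{\hh}b=0$, then $b=b(x_2,\theta)$ and
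$\vv=\partial_\theta+\bs{X}_\theta$, where
\begin{equation}\label{X}
\bs{X}_\theta=\eps x_2\,\partial_1+\Big(\int_0^{x_2}b(r,\theta)\,dr-x_1\Big)\partial_2.
\end{equation}
\end{lemma}
\begin{proof}
The componentwise derivative $\partial\vv/\partial x_i$ is $[\partial_i,\vv]$. By (\ref{chart}) and (\ref{frame}),
\begin{equation*}
\parfrac{\vv}{x_1}=-\hh'=-\partial_2,\qquad
\parfrac{\vv}{x_2}=-\hh''=\eps\,\partial_1+b\,\partial_2-\gamma\vv.
\end{equation*}
Equality of the mixed derivatives reads $0=(L_{\hh}b+\gamma)\hh'-(L_{\hh}\gamma)\vv$, whence $\gamma=-L_{\hh}b$.
If this function is zero, then $b$ does not depend on $x_1$, and the fields $\vv$ and
$\partial_\theta+\bs{X}_\theta$ have the same $x$-derivatives and the same value at $x=0$.
\end{proof}

The fibers of $\pi$ are the trajectories of $\vv$. So when $\kappa=L_{\hh}b=0$, they are the graphs of the solutions
of
\begin{equation}\label{ode}
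\frac{dx}{d\theta}=\bs{X}_\theta(x).
\end{equation}
Let $P_\theta(y)$ be the solution with initial value $y$ at $\theta=0$. We take $y$ as the new state and $\theta$
as the new control.

\begin{lemma}\label{lemfb}
If $\kappa=L_{\hh}b=0$, then $(y,\theta)\mapsto\Psi(P_\theta(y),\theta)$ defines a feedback transformation onto a
neighborhood of $\{q_0\}\times K$. In the variables $(y,\theta)$ we have $\vv=\partial_\theta$, and the system is
\begin{equation}\label{nf}
\dot y=(D_yP_\theta)^{-1}\binom10.
\end{equation}
\end{lemma}
\begin{proof}
The origin is an equilibrium of (\ref{ode}). So, after shrinking $I$ slightly if it is an interval, $P_\theta(y)$
is defined for small $y$ and all $\theta\in I$ (all $\theta\in[0,T]$ in the case of the circle). Since $\pi$ is
constant along $\vv$,
\begin{equation*}
\pi\circ\Psi(P_\theta(y),\theta)=\pi\circ\Psi(y,0)=:\phi(y),
\end{equation*}
and $\phi$ is a diffeomorphism near $0$ because $\pi_*\hh$ and $\pi_*\hh'$ are independent. In the case of the
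circle, taking $\theta=T$ gives $\phi\circ P_T=\phi$; hence $P_T={\rm Id}$ near $0$ and $P_\theta$ is
$T$-periodic. In both cases our map is a feedback transformation, and it sends $\partial_\theta$ to $\vv$.
Finally, $\ff=\pi_*\partial_1$ and $\pi$ reads $(x,\theta)\mapsto y=P_\theta^{-1}(x)$, which gives (\ref{nf}).
\end{proof}

\section{Flat systems}
\begin{definition}
System (\ref{cs}) is locally flat if, near each point of $M\times U$, some feedback transformation brings it to the
form $\dot q=\ff(u)$.
\end{definition}

Here are the two classification theorems of \cite{S05}. The second is the main one, and its proof does not use the
first.

\begin{theorem}\label{commute}
Assume (\ref{reg}). The invariants $\kappa$ and $L_{\hh}b$ vanish identically if and only if, near each point of
$M\times U$, there is a feedback transformation after which $u$ is a natural parameter and $[\ff,\ff_u]=0$. The
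transformation can then be chosen so that $P_{u*}(\ff,\ff_u)=(\partial/\partial q_1,\partial/\partial q_2)$, where
$P_u$ is the flow of a field
\begin{equation*}
\bs{X}_u=\eps q_2\parfrac{}{q_1}+\big(a(u,q_2)-q_1\big)\parfrac{}{q_2}.
\end{equation*}
\end{theorem}

\begin{theorem}\label{main}
Assume (\ref{reg}). System (\ref{cs}) is locally flat if and only if
$\kappa=L_{\hh}b=L_{[\vv,\hh]}b=0$ on $M\times U$. In that case, for every $q_0\in M$ and every compact connected
$K\subset U$, a single feedback transformation gives the form $\dot q=\ff(u)$ on a neighborhood of
$\{q_0\}\times K$. If $U$ is a circle, one may take $K=U$.
\end{theorem}

\begin{proof}[Proof of theorem \ref{main}]
The conditions are necessary by example \ref{easy}. Suppose that they hold. In the chart (\ref{chart}) the last two
say that $b=b(\theta)$, so equation (\ref{ode}) is
\begin{equation*}
\frac{dx}{d\theta}=\begin{pmatrix}0&\eps\\-1&b(\theta)\end{pmatrix}x.
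\end{equation*}
Hence $P_\theta$ is linear, and the right-hand side of (\ref{nf}) does not depend on $y$.
\end{proof}

\begin{proof}[Proof of theorem \ref{commute}]
Let $\kappa=L_{\hh}b=0$, and use the variables $(y,\theta)$ of lemma \ref{lemfb}. The parameter $\theta$ is natural.
The field $\hh$ is tangent to the levels of $\theta$, so $\hh=\ff$ and $\hh'=\ff_\theta$. By (\ref{chart}),
$P_\theta$ sends these two fields to $\partial_1$ and $\partial_2$. They therefore commute, and (\ref{X}) has the
stated form.

Conversely, let $\vv=\partial_u$ and $[\ff,\ff_u]=0$. By example \ref{easy}, the fields $\hh,\hh',\hh''$ are
$\ff,\ff_u,\ff_{uu}$. Then (\ref{frame}) gives $\kappa=\gamma=0$, and lemma \ref{lemv} gives $L_{\hh}b=0$.
\end{proof}

\begin{remark}
The statement in \cite{S05} does not mention neighborhoods, while \cite{S09} defines flatness through local
coordinates. Neither localization in theorem \ref{main} can be removed.

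For the state, take the cone $dr^2+\frac14r^2d\alpha^2$, with $r>0$ and $\alpha\in\R/2\pi\Z$. It is locally
Euclidean, so its unit speed system satisfies (\ref{crit}). A global form $\dot q=\ff(u)$ would provide a nonzero
parallel vector field, whereas the holonomy around the vertex is a half-turn.

For the control, take $\ff=(\cos(\ell(q)u),\sin(\ell(q)u))$, with $0<u<1$, $\ell>0$ and $d\ell\neq0$. This system is
locally flat. But the natural length $\int_U|A|^{1/2}du$ of a fiber equals $\ell(q)$, while it is constant for a
system $\dot q=\ff(u)$. So there is no equivalence between products of a state neighborhood with a whole control
set.
\end{remark}

Theorem \ref{commute} is stated in \cite[Theorem 4.2]{S05} and \cite[Theorem 3.1]{S09} without asking that $u$ be
natural. Our last example shows that this requirement is needed. It has no effect on theorem \ref{main}.

\begin{example}
Consider Zermelo's problem with a rotating current,
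\begin{equation*}
\dot q=\ff=iq+e^{i\alpha},\qquad q\in\mathbb{C},\quad |q|<1,\quad \alpha\in S^1,
\end{equation*}
a known example of zero curvature \cite{Shen,S05}. Write $e^{-i\alpha}q=t+i\tau$, so that $t_\alpha=\tau$ and
$\tau_\alpha=-t$. Put $u=\alpha-t$. Since $u_\alpha=1-\tau>0$, this is a feedback transformation on the whole
circle of controls. For fixed $u$, the formula $q=e^{i(u+t)}(t+i\tau)$ makes $(t,\tau)$ coordinates on the disc, and
in these coordinates
\begin{equation*}
\ff=\parfrac{}{t},\qquad \ff_u=\frac{1}{1-\tau}\parfrac{}{\tau}.
\end{equation*}
Thus $[\ff,\ff_u]=0$, and $\hh=\partial/\partial t$ in the coordinates $(t,\tau,u)$, by example \ref{easy}.

To find $b$, return to the parameter $\alpha$. From $\ff=(1-\tau+it)e^{i\alpha}$ we get $A=1/(1-\tau)$ and
$\vv=\sqrt{1-\tau}\,\partial_\alpha$. Differentiating the vector $\ff\in T_qM$ along the fiber gives
\begin{equation*}
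\pi_*\hh'=\sqrt{1-\tau}\;ie^{i\alpha},\qquad \pi_*\hh''=-\ff+\tfrac32\,t\,ie^{i\alpha}.
\end{equation*}
By (\ref{frame}), $b=-\frac32t(1-\tau)^{-1/2}$. Hence $L_{\hh}b=-\frac32(1-\tau)^{-1/2}$ vanishes nowhere, although
$\ff$ and $\ff_u$ commute.
\end{example}

\end{document}
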